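# Minimax Generalization Bounds for Pairwise Learning without Bernstein Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized generalization bounds for pairwise learning assume a Bernstein condition. Without one, the best known excess risk over a $d$-dimensional class is of order $\sqrt{d/n}$, which is optimal in pointwise learning. We show that a family of ranking losses admits localization even when every Bernstein condition fails. For the pairwise absolute loss with bounded labels, the minimax excess risk in dimension $d$ is $\Theta((d/n)^{2/3}+n^{-1/2})$. For this loss we also determine the minimax risk of every bounded hypothesis class up to logarithmic factors, the exact exponent under heavy tails, and the optimal rate of regularized kernel ranking. Finally, we classify the piecewise linear ranking losses for which the faster rate holds.

## 1 Introduction

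In pairwise learning, the loss of a model is evaluated on two examples at a time. The main instance is ranking, where a scoring function $f$ is judged by how well $f(x)-f(x')$ reflects the labels $y$ and $y'$. A classical choice is the pairwise absolute loss $|(y-y')-(f(x)-f(x'))|$. It is known as Wilcoxon rank regression in statistics [Jaeckel, 1972] and as a magnitude-preserving ranking loss in machine learning [Cortes *et al.*, 2007].

Sharp bounds on the excess risk come from localization, which replaces the complexity of the hypothesis class by that of a small ball around the optimum. Localization is normally justified by a Bernstein condition, which bounds the variance of the excess loss by a power of its mean. For nonsmooth losses this is an assumption on the unknown distribution.

Lei *et al.* [2018] asked what can be proved for pairwise learning without it. They obtained the rate $O(1/(n\lambda))$ for the regularized objective, where $\lambda$ is the regularization parameter. For the excess risk itself, this gives $O(n^{-\alpha/(\alpha+1)})$ when the approximation error is $O(\lambda^\alpha)$, as in pointwise learning. Their argument treats a pair as a single example, so it leaves open whether the pairwise structure can replace the Bernstein condition.

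In this paper, we show that it can, and we determine to what extent.

- We prove a localized bound for arbitrary bounded classes. It assumes nothing about the distribution beyond a tail bound on the labels.
- For rank regression with bounded labels in dimension $d$, the sample complexity is $\Theta(d/\epsilon^{3/2}+1/\epsilon^2)$. The pointwise absolute loss needs $\Theta(d/\epsilon^2)$ examples. We extend this to a formula for every bounded class.
- We improve the rate of Lei *et al.* [2018] for regularized rank regression under a capacity condition, and prove that the new rate is optimal.
- Among piecewise linear ranking losses, the faster rate holds exactly for those with a kink at zero on tied labels.

The reason is that two nearly optimal scoring functions must order their residuals in nearly the same way. They are therefore close whenever their residual *distributions* are close. These are distributions on the real line, and their total complexity is $O(n^{-1/2})$ however large the class is.

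## 2 Related Work

We group earlier work by the source of its rates.

U-process methods were developed for ranking by Clémençon *et al.* [2008], who noticed that pairs allow weaker noise conditions than single examples. Rejchel [2012] derived fast rates from a modulus of convexity of the risk. Zhou *et al.* [2023] treated nonconvex classes under an assumed Bernstein condition. For the absolute loss without such conditions, these methods give at best $\sqrt{d/n}$.

Strong convexity of a regularizer was used by Sridharan *et al.* [2009] and Lei *et al.* [2018], and through stability by Lei *et al.* [2020]. These bounds need no Bernstein condition, but they do not improve when the class is small.

Rank regression is usually studied in correctly specified linear models [Jaeckel, 1972; Wang *et al.*, 2020; Tu *et al.*, 2026]. The closest classical precursor of our results is the theorem of Hodges and Lehmann [1956], which bounds the asymptotic efficiency of Wilcoxon procedures from below over all noise densities. We assume no model, no density and no independence between noise and input.

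A two-term sample complexity, $\tilde O(d/\epsilon+1/\epsilon^2)$, was proved for empirical risk minimization in Euclidean stochastic convex optimization by Carmon *et al.* [2023]. There, other algorithms avoid the dimension altogether. Here both terms are necessary for every algorithm.

Our complexity measure follows local and offset complexities [Bartlett *et al.*, 2005; Liang *et al.*, 2015]. Our estimator for nonconvex classes is a two-point version of Q-aggregation [Audibert, 2007; Lecué and Rigollet, 2014], which was designed for strongly convex losses.

## 3 Problem Setup and Main Results

### 3.1 Pairwise Learning with Scoring Functions

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution $\rho$ on $\mathcal X\times\mathcal Y$. Let $\ell(y,y',t)$ be convex and $1$-Lipschitz in $t$. With $(x,y)$ and $(x',y')$ drawn independently from $\rho$, define
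$$\mathcal E(f)=\mathbb E\,\ell(y,y',f(x)-f(x')),\qquad \mathcal E_{\mathbf z}(f)=\frac1{n(n-1)}\sum_{i\ne j}\ell(y_i,y_j,f(x_i)-f(x_j)).\tag{1}$$
A *class* $\mathcal F$ is a set of functions from $\mathcal X$ to $[-1,1]$. We make the usual assumption that suprema over classes are measurable. Minimizers may be replaced by $1/n$-approximate minimizers. We write $(t)_+=\max(t,0)$, and $A\asymp B$ when $A/B$ lies between two positive constants.

The first assumption concerns only the loss. It says that the loss bends at a point that is a difference of label values.

**Assumption 1.** There are $\xi:\mathcal Y\to\mathbb R$, $\kappa>0$ and $q\in\{1,2\}$ with the following property. If $t=\xi(y)-\xi(y')$, $a,b>0$ and $[t-a,t+b]\subset[-2,2]$, then
$$\ell(y,y',t-a)+\ell(y,y',t+b)-2\ell\big(y,y',t+\tfrac{b-a}2\big)\ge\begin{cases}\kappa\min(a,b),&q=1,\\ \kappa ab,&q=2.\end{cases}\tag{2}$$

**Assumption 2.** For some $M\ge1$ and $p\in(1,\infty]$, we have $\Pr(|\xi(y)|>T)\le(M/T)^p$ for all $T>0$. For $p=\infty$ this means $|\xi(y)|\le M$, and exponents involving $p$ are read as limits.

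**Example 1** (Rank regression). For the pairwise absolute loss $\ell=|y-y'-t|$, take $\xi(y)=y$. The left side of (2) equals $2\min(a,b)$, so $q=1$. More generally, (2) holds with $q=1$ whenever the slope of $\ell(y,y',\cdot)$ jumps by at least $\kappa$ at $t$.

**Example 2** (Smooth ranking losses). Let $\ell$ equal $\psi(\xi(y)-\xi(y')-t)$ plus a term affine in $t$. Suppose that $\psi$ is even and convex, $\psi(0)=0$, and $\psi(t)\ge\kappa t^2$ on $[0,4]$. For $a\ge b$, convexity gives $2\psi(\frac{a-b}2)\le\frac{a-b}a\psi(a)$, so (2) holds with $q=2$. This covers the pairwise Huber loss.

It also covers the logistic ranking loss with scores in $[-B,B]$, $B\ge1$, when a tie counts as half a win. After dividing scores and loss by $B$, take $\xi=0$ and $\psi(t)=B^{-1}\log\cosh(Bt/2)\ge\log\cosh(t/2)$. The constant $\kappa$ does not depend on $B$.

### 3.2 Main Results

Write $\|f\|_q^q=\frac1n\sum_i|f(x_i)|^q$. With independent standard Gaussian variables $\zeta_i$, let $G(K)=\mathbb E_\zeta\sup_{f\in K}\frac1n\sum_i\zeta_if(x_i)$. For a constant $\theta>0$ to be fixed, define
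$$\phi_{\mathbf z}(u)=\sup_{f_0\in\mathcal F}G\big(\{f\in\mathcal F:\|f-f_0\|_q^q\le u\}\big),\qquad\Phi_n(\mathcal F)=\mathbb E\sup_{u\ge0}\big\{\phi_{\mathbf z}(u)-\theta u^{2+1/p}\big\}.\tag{3}$$
With $\theta=0$ this would be the global complexity. The negative term is the gain from localization.

Let $J(f,g)=\mathcal E(f)+\mathcal E(g)-2\mathcal E(\frac{f+g}2)$, and define $J_{\mathbf z}$ in the same way from $\mathcal E_{\mathbf z}$. For nonconvex classes we use the estimator
$$\hat f=\frac{f_1+f_2}2,\qquad(f_1,f_2)\in\arg\min_{f,g\in\mathcal F}\Big\{\mathcal E_{\mathbf z}(f)+\mathcal E_{\mathbf z}(g)+2\mathcal E_{\mathbf z}\big(\tfrac{f+g}2\big)\Big\}.\tag{4}$$
Subtracting $\ell(y,y',0)$ from the loss changes neither estimators nor excess risks. In Theorem 1 and its proof we therefore take $\ell(y,y',0)=0$.

**Theorem 1** (Main theorem). *Under Assumptions 1 and 2, there are $\theta,C>0$ depending only on $\kappa,M,p$ with the following property. Let $\mathcal F$ be any class, $\delta\in(0,1)$ and $\epsilon_n=\Phi_n(\mathcal F)+\sqrt{\log(e/\delta)/n}$.*

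*(a) Let $\Gamma:\mathcal F\to[0,\infty)$ be nonrandom, with $J(f,g)\le\Gamma(f)+\Gamma(g)$ on $\mathcal F$. With probability at least $1-\delta$, for all $f,g\in\mathcal F$,*
$$\big|\mathcal E\big(\tfrac{f+g}2\big)-\mathcal E_{\mathbf z}\big(\tfrac{f+g}2\big)\big|\le\tfrac1{16}\max\{\Gamma(f),\Gamma(g)\}+C\epsilon_n.\tag{5}$$

*(b) Let $\hat f$ be given by (4) or, if $\mathcal F$ is convex, by any minimizer of $\mathcal E_{\mathbf z}$ over $\mathcal F$. With probability at least $1-\delta$,*
$$\mathcal E(\hat f)\le\inf_{f\in\mathcal F}\mathcal E(f)+C\epsilon_n.\tag{6}$$

We next show that this is sharp for the pairwise absolute loss. For this loss and a fixed $M\ge5$, define
$$\mathcal R_n(\mathcal F)=\inf_{\hat f}\sup_\rho\Big\{\mathbb E\,\mathcal E(\hat f)-\inf_{f\in\mathcal F}\mathcal E(f)\Big\}.$$
Here $\rho$ ranges over the distributions satisfying Assumption 2, and the estimator may output any scoring function.

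**Definition 1.** Let $0<\gamma\le2$. A class $\mathcal F$ has a *$(d,\gamma)$-cube* if there are distinct points $x_0,\dots,x_d$ and numbers $w_j\in[-2,2]$ such that, for each $\sigma\in\{\pm1\}^d$, some $f\in\mathcal F$ satisfies $\gamma/4\le\sigma_j(f(x_j)-f(x_0)-w_j)\le\gamma$ for $j=1,\dots,d$.

**Theorem 2.** *There is an absolute constant $c>0$ such that, if $\mathcal F$ has a $(d,\gamma)$-cube with $1\le d\le n$, then*
$$\mathcal R_n(\mathcal F)\ge c\gamma\Big(\sqrt{\frac{\mu d}n}+\frac1{\sqrt n}\Big),\qquad\mu=\min\Big\{1,\Big(\frac d{n\gamma^2}\Big)^{\frac p{3p+2}}\Big\}.\tag{7}$$

Together, the two theorems determine the risk of every class. Let $d_\gamma$ be the fat-shattering dimension of $\mathcal F$. This is the largest $d$ for which there are points $x_j$ and levels $v_j$ such that each $\sigma\in\{\pm1\}^d$ has an $f\in\mathcal F$ with $\sigma_j(f(x_j)-v_j)\ge\gamma$ for all $j$. Let $\omega$ be the supremum of $|f(x)-f(x')-g(x)+g(x')|$ over $f,g\in\mathcal F$ and $x,x'\in\mathcal X$. It vanishes only if all members of $\mathcal F$ differ by constants.

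**Theorem 3.** *Let $p=\infty$. Every class satisfies $c\,\omega\,\Psi_n/\log^2n\le\mathcal R_n(\mathcal F)\le C\,\Psi_n\log^3n$, where $c,C$ depend only on $M$ and*
$$\Psi_n=\frac1{\sqrt n}+\sup_{0<\gamma\le1}\min\Big\{\gamma,\ \gamma\sqrt{\frac{d_\gamma}n},\ \Big(\frac{\gamma d_\gamma}n\Big)^{2/3}\Big\}.\tag{8}$$

**Remark 1.** The first two entries of the minimum in (8) describe the global complexity of $\mathcal F$, up to logarithms. The third entry is the effect of the pairwise loss.

**Remark 2.** Theorem 1 cannot be obtained by verifying a Bernstein condition. Let $x_0$ and $x_1$ be equally likely, with $y=0$ at $x_0$ and $y$ uniform on $\{\pm1\}$ at $x_1$. Every $f$ with $|f(x_1)-f(x_0)|\le1$ minimizes the pairwise absolute risk. The loss difference of two such minimizers has mean zero and can have positive variance, so no Bernstein condition with a positive exponent holds.

## 4 Applications

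We apply these results to finite-dimensional classes, to kernel methods and to the choice of a ranking loss.

### 4.1 Rank Regression in Finite Dimensions

**Corollary 4.** *Suppose Assumptions 1 and 2 hold. Let $1\le d\le n$, and let $\mathcal F$ lie in an affine space of dimension $d$ or have at most $e^d$ elements. With probability at least $1-\delta$, the estimators of Theorem 1(b) satisfy*
$$\mathcal E(\hat f)-\inf_{f\in\mathcal F}\mathcal E(f)\le C\Big(\frac dn\Big)^{\frac{2p+1}{3p+2}}+C\sqrt{\frac{\log(e/\delta)}n}.\tag{9}$$
*For the pairwise absolute loss and the class $\{x\mapsto\langle w,x\rangle:w\in[-1,1]^d\}$ on the unit $\ell_1$-ball, $\mathcal R_n\asymp(d/n)^{\frac{2p+1}{3p+2}}+n^{-1/2}$.*

*Proof.* On each ball in (3) we have $\|f-f_0\|_2^2\le2u$. In both cases this gives $\phi_{\mathbf z}(u)\le2\sqrt{ud/n}$, and maximizing over $u$ yields (9). The linear class has a $(d,1)$-cube on the origin and the coordinate vectors, so Theorem 2 gives the lower bound. □

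**Remark 3** (Comparison with the state of the art). The exponent in (9) is $2/3$ for bounded labels and $5/8$ under a second moment. Earlier bounds without a Bernstein condition have exponent $1/2$.

The pointwise absolute loss on the same linear class has minimax risk $\Theta(\sqrt{d/n})$, because it contains agnostic classification of $d$ points. It is also the pairwise loss with the second example frozen at $(0,0)$. Hence no argument valid for arbitrary distributions of pairs can prove (9).

For logistic ranking, (9) gives $O(B((d/n)^{2/3}+n^{-1/2}))$ in the original units, with no factor exponential in $B$.

### 4.2 Regularized Ranking

Let $\mathcal H$ be a reproducing kernel Hilbert space with $\sup_x|f(x)|\le\|f\|_{\mathcal H}$. Assume that its unit ball has a $\gamma$-net in the supremum norm of size at most $\exp(c_s\gamma^{-s})$ for all $\gamma>0$, where $s\in(0,2)$ and $s\ne1$. Consider the pairwise absolute loss with $|y|\le1$, and the scheme studied by Lei *et al.* [2018]:
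$$f_{\mathbf z,\lambda}=\arg\min_{f\in\mathcal H}\big\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{\mathcal H}^2\big\}.$$
Let $b$ be a median of the residuals $y_i-f_{\mathbf z,\lambda}(x_i)$, and let $\hat f$ be $f_{\mathbf z,\lambda}+b$ clipped to $[-1,1]$. Let $\mathcal E^*$ be the infimum of $\mathcal E$ over all measurable scoring functions. The approximation error is
$$D(\lambda)=\inf_{f\in\mathcal H}\{\mathcal E(f)-\mathcal E^*+\lambda\|f\|_{\mathcal H}^2\}.$$

**Corollary 5.** *There is $C$ depending only on $s,c_s$ such that, for all $\lambda>0$,*
$$\mathbb E\,\mathcal E(\hat f)-\mathcal E^*\le C\Big(D(\lambda)+(n\lambda^{s/2})^{-\frac2{2+(1-s)_+}}+n^{-1/2}\Big).\tag{10}$$
*If $D(\lambda)\le c_\alpha\lambda^\alpha$ for all $\lambda>0$, with $0<\alpha\le1$, then $\lambda=n^{-\vartheta/\alpha}$ gives the rate $O(n^{-\vartheta})$, where*
$$\vartheta=\min\Big\{\frac12,\ \frac{2\alpha}{2\alpha+s+\alpha(1-s)_+}\Big\}.$$
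*For the Sobolev space $H^{1/s}[0,1]$ and a sufficiently large constant $c_\alpha$, no estimator has a faster worst-case rate under these assumptions.*

*Proof.* We first check that $\mathcal E_{\mathbf z}(\hat f)\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})$. The empirical risk equals $\frac{2n}{n-1}\int F(1-F)$, where $F$ is the empirical distribution function of the residuals. After adding $b$, zero is a median. Clipping then moves residuals toward zero without crossing it, so $F(1-F)$ does not increase at any point.

For $R\ge1$, let $\mathcal F_R$ consist of the clipped functions $f+b$ with $\|f\|_{\mathcal H}\le R$ and $|b|\le R+1$. Its log-covering numbers are at most $C(R/\gamma)^s$. Put $\bar s=\max(s,1)$ and $\nu=2/(2+\bar s)$. Lemma 9 below gives $\phi_{\mathbf z}(u)\le C\sqrt{R^s/n}\,u^{1-\bar s/2}$, and hence $\Phi_n(\mathcal F_R)\le C(R^s/n)^\nu$.

Define $R_0\ge1$ by $(R_0^s/n)^\nu=n^{-1/2}$. Apply Theorem 1(a) with $\Gamma=\mathcal E-\mathcal E^*$ to $\mathcal F_{R_j}$, where $R_j=2^jR_0$, at confidence level $2^{-j-1}\delta$. Since $\sqrt{j/n}\le C(R_j^s/n)^\nu$, with probability at least $1-\delta$ we have
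$$\tfrac{15}{16}\Gamma(\hat f)\le\mathcal E_{\mathbf z}(\hat f)-\mathcal E^*+C\big(\|f_{\mathbf z,\lambda}\|_{\mathcal H}^s/n\big)^\nu+C\sqrt{\log(e/\delta)/n}.$$
By Young's inequality, the term containing the norm is at most $\lambda\|f_{\mathbf z,\lambda}\|_{\mathcal H}^2+C(n\lambda^{s/2})^{-2/(2+\bar s-s)}$. For each fixed $f\in\mathcal H$,
$$\mathcal E_{\mathbf z}(\hat f)+\lambda\|f_{\mathbf z,\lambda}\|_{\mathcal H}^2\le\mathcal E_{\mathbf z}(f)+\lambda\|f\|_{\mathcal H}^2.$$
Integrating over $\delta$ and using $\mathbb E\,\mathcal E_{\mathbf z}(f)=\mathcal E(f)$ proves (10). The rate follows by substitution.

For optimality, take $d+1$ equally spaced points. By using disjoint smooth bumps, any values in $[-\gamma,\gamma]$ at these points can be interpolated with Sobolev norm at most $C\gamma d^{1/s}$. Use the distributions of Section 5.2 with $w_j=0$ and $p=\infty$; dividing their labels by $5$ affects only constants. They force an excess risk of order $\epsilon\asymp\gamma\sqrt{\mu d/n}$. As shown there, one of these interpolants attains $\mathcal E^*$, and the zero function has excess risk $O(\epsilon)$. Therefore
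$$D(\lambda)\le C\min\{\epsilon,\lambda\gamma^2d^{2/s}\}\le C\epsilon^{1-\alpha}(\gamma^2d^{2/s})^\alpha\lambda^\alpha.$$

- For $s>1$, take $d\asymp n^{s/(2\alpha+s)}$ and $\gamma=\sqrt{d/n}$, so that $\epsilon\asymp d/n$.
- For $s<1$, take $d\asymp n^{s(1-\alpha)/(3\alpha+s(1-\alpha))}$ and $\gamma=1$, so that $\epsilon\asymp(d/n)^{2/3}$.

In both cases the coefficient of $\lambda^\alpha$ is bounded, and $\epsilon$ has the second exponent in $\vartheta$. The two-point family at the end of Section 5.2, with $\gamma=1$, has $D(\lambda)\le C\min(1,\lambda)$ and gives the exponent $1/2$. □

**Remark 4** (Comparison with the state of the art). Table 1 lists the exponents. Its middle rows are those of the standard analysis of clipped regularized estimators [Steinwart and Christmann, 2008, Chapter 7]. Corollary 5 strictly improves the first two rows for every $\alpha<1$. If $s>1$ and $s\ge2\alpha$, it attains the exponent associated with the strongest Bernstein condition. Letting $s\to2$ also shows that $\alpha/(\alpha+1)$ is the best exponent valid for all kernels.

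| Analysis | Bernstein condition | Exponent of $1/n$ |
|---|---|---|
| Lei *et al.* [2018], no capacity condition | none | $\frac{\alpha}{\alpha+1}$ |
| Global complexity | none | $\frac{2\alpha}{2\alpha+s+\alpha(2-s)}$ |
| Classical localization | assumed, with exponent $1$ | $\frac{2\alpha}{2\alpha+s}$ |
| Corollary 5 (optimal) | none | $\min\big\{\frac12,\frac{2\alpha}{2\alpha+s+\alpha(1-s)_+}\big\}$ |

Table 1: Rates for regularized rank regression with $D(\lambda)=O(\lambda^\alpha)$ and capacity exponent $s$.

### 4.3 Piecewise Linear Ranking Losses

Let $\mathcal Y$ be finite, and let $\ell(y,y',t)=\ell(y',y,-t)$ be piecewise linear in $t$ with finitely many pieces. Assume that each $y$ has some $y'$ for which $\ell(y,y',\cdot)$ is nonconstant on $[-2,2]$. Let $\mathcal P_{n,d}$ be the minimax excess risk of estimators with values in $\mathcal F$, maximized over convex classes $\mathcal F$ of affine dimension at most $d$.

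**Corollary 6.** *Let $n^{1/4}\le d\le n$. If every $\ell(y,y,\cdot)$ has a kink at $0$, then $\mathcal P_{n,d}\asymp(d/n)^{2/3}$. Otherwise $\mathcal P_{n,d}\asymp(d/n)^{1/2}$. The constants depend only on $\ell$.*

*Proof.* Suppose all the kinks are present, and let $\xi$ map the labels to distinct multiples of $3$. Condition (2) is vacuous for $y\ne y'$ and holds for $y=y'$, so Corollary 4 applies. The upper bound $O(\sqrt{d/n})$ holds for every loss, by (16) below.

For the lower bounds, fix a label $y$, choosing one without a kink if there is one. There are $y'$, $t_0$ and $\gamma>0$ with $|t_0|/2+\gamma\le1$ such that:

- $\ell(y,y',\cdot)$ has constant slope $b\ne0$ on $[t_0-\gamma,t_0+\gamma]$;
- $\ell(y,y,t)=\ell(y,y,0)+\kappa_0|t|$ for $|t|\le2\gamma$, with $\kappa_0\in[0,1]$.

Take a point $x_0$ with label $y'$ and mass $1-\pi$. For $j\le d$, take points $x_j^\pm$ with label $y$ and masses $\pi(1\mp\eta\sigma_j\operatorname{sign}b)/(2d)$. Let $\mathcal F$ consist of the functions with $f(x_0)=-t_0/2$ and $f(x_j^\pm)=t_0/2\pm t_j$, where $|t_j|\le\gamma$.

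Up to a constant, the risk is $-2\pi(1-\pi)|b|\eta\,d^{-1}\sum_j\sigma_jt_j$ plus a term in $[0,2\pi^2\kappa_0\gamma]$. The testing bound (19) below applies to this family with the same proof. If $\eta\le1/2$ and $6n\pi\eta^2\le d$, the minimax excess risk is therefore at least
$$\pi(1-\pi)|b|\eta\gamma-2\pi^2\kappa_0\gamma.$$
For $\kappa_0=0$, take $\pi=\frac12$ and $\eta=\frac12(d/n)^{1/2}$. For $\kappa_0>0$, take $\eta=\frac12(d/n)^{1/3}$ and $\pi=|b|\eta/8$. □

For example, the ranking hinge loss $(1-\operatorname{sign}(y-y')t)_+$ is constant on ties and has exponent $1/2$. If tied pairs are charged $|t|$ instead, the exponent becomes $2/3$.

## 5 Proofs of the Main Theorems

### 5.1 Proof of Theorem 1

A Bernstein condition confines the near-minimizers of the risk to one small ball. We instead cover them by many small balls, indexed by residual distributions, and show that choosing a ball costs only $O(n^{-1/2})$.

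The first lemma quantifies a classical fact going back to Hoeffding and Fréchet: a coupling with no discordant pairs is the monotone coupling. For random variables $(U,V)$ with an independent copy $(U',V')$, define
$$\Lambda_1=\mathbb E\min\{(U-U')_+,(V'-V)_+\},\qquad\Lambda_2=\mathbb E\,(U-U')_+(V'-V)_+.$$

**Lemma 7.** *Suppose $|U-W|\le1$ and $|V-W|\le1$ for a random variable $W$. Let $Q_U,Q_V$ be the quantile functions of $U,V$. For $j\in\{1,2\}$ and $T\ge1$,*
$$\mathbb E|U-V|^j\le\int_0^1|Q_U-Q_V|^j+C\Big(\sqrt{T\Lambda_j}+\Pr(|W|>T)\Big).\tag{11}$$

*Proof.* Let $A(v,w)=\Pr(U>v,V\le w)$, $B(v,w)=\Pr(U\le v,V>w)$ and $H=\min(A,B)$. By Fubini's theorem,
$$\mathbb E|U-V|=\int(A+B)(v,v)\,dv,\qquad\mathbb E(U-V)^2=2\iint_{w<v}A+2\iint_{w>v}B.$$
The difference $A-B$ depends only on the marginals. Under the monotone coupling $(Q_U,Q_V)$, one of $A,B$ vanishes at each point, so their values there are $A-H$ and $B-H$. Hence $\mathbb E|U-V|^j-\int|Q_U-Q_V|^j$ equals $2\int H(v,v)\,dv$ for $j=1$ and $2\iint H$ for $j=2$.

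Independence of the two copies gives
$$H(v,w)^2\le A(v,w)B(v,w)=\Pr(U'\le v<U,\ V\le w<V').$$
Therefore $\int H(v,v)^2dv\le\Lambda_1$ and $\iint H^2\le\Lambda_2$.

Finally, $H(v,w)=0$ unless $|v-w|<2$, and in that case $H(v,w)\le\Pr(|W-v|\le3)$. By the Cauchy–Schwarz inequality, the region $|v|\le T+3$ contributes at most $C\sqrt{T\Lambda_j}$. The remaining region contributes at most $C\Pr(|W|>T)$. □

Now fix the sample and identify functions with their vectors of values. Let $r_f$ be the vector of residuals $\xi(y_i)-f(x_i)$, *sorted in increasing order*. Let $n_k$ count the indices with $\xi(y_i)\in[k,k+1)$, and put $S=\sum_{k\in\mathbb Z}\sqrt{n_k/n}$.

**Lemma 8.** *Let $u>0$, and let $K\subset\mathcal F$ satisfy*
$$\|f-g\|_j^j\le\|r_f-r_g\|_j^j+u\qquad\text{for all }f,g\in K\text{ and }j\in\{q,2\}.\tag{12}$$
*Then $G(K)\le CS/\sqrt n+\phi_{\mathbf z}(2u)$.*

*Proof.* We use three standard facts [Vershynin, 2018, Chapters 5 and 7].

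- By the Sudakov–Fernique inequality, $G$ does not increase under a map that is $1$-Lipschitz for $\|\cdot\|_2$.
- By Sudakov's minoration, an $\varepsilon$-separated set $N$ satisfies $\varepsilon\sqrt{\log|N|/n}\le CG(N)$.
- By Gaussian concentration and a union bound, if $K$ is covered by sets $K_h$, $h\in N$, each within $\|\cdot\|_2$-distance $\varepsilon$ of $h$, then
$$G(K)\le G(N)+\max_{h\in N}G(K_h)+\varepsilon\sqrt{2\log|N|/n}.\tag{13}$$

Let $\mathcal M=\{r_f:f\in\mathcal F\}$. Sorting does not increase distances in the supremum norm. The coordinates therefore split into consecutive blocks of lengths $n_k$, and on block $k$ every $r_f$ is nondecreasing with values in $[k-1,k+2]$. After subtracting $k-1$, such a block is three times a convex combination of zero and indicators of final segments. Doob's maximal inequality gives
$$G(\mathcal M)\le\frac6n\sum_k\sqrt{n_k}=\frac{6S}{\sqrt n}.$$

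Take any $K'\subset K$. Let $N\subset K'$ be maximal subject to $\|r_f-r_g\|_2^2>u$ for distinct $f,g\in N$. By (12), $\|f-g\|_2\le\sqrt2\|r_f-r_g\|_2$ on $N$, so $G(N)\le\sqrt2\,G(\mathcal M)$. Sudakov's minoration gives $\sqrt{u\log|N|/n}\le CG(\mathcal M)$. By maximality and (12), each $f\in K'$ has an $h\in N$ with $\|f-h\|_2^2\le2u$. Thus (13) yields
$$G(K')\le CS/\sqrt n+\sup_{h\in K'}G\big(\{f\in K':\|f-h\|_2^2\le2u\}\big).\tag{14}$$
Taking $K'=K$ proves the lemma for $q=2$.

Now let $q=1$. For every $t>0$, the nondecreasing functions from $[0,1]$ to $[0,3]$ have a $t$-net in $L_1$ of size at most $e^{C/t}$, formed by staircases on a grid. Use accuracy $t_k=u/(2S\sqrt{n_k/n})$ on each nonempty block. This gives a $u/2$-net of $\mathcal M$ in $\|\cdot\|_1$ of size at most $e^{CS^2/u}$.

Let $K'\subset K$ be maximal subject to $\|r_f-r_g\|_1>u$ for distinct elements. Then $\log|K'|\le CS^2/u$. The last term of (14) is at most $\sqrt{4u\log|K'|/n}$, so $G(K')\le CS/\sqrt n$. Each $f\in K$ has an $h\in K'$ with $\|f-h\|_1\le2u$, and hence $\|f-h\|_2^2\le4u$. A second use of (13), with $N=K'$, completes the proof. □

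*Proof of Theorem 1.* We proceed in four steps. Put $\beta=2+1/p$, and let $\Phi_{\mathbf z}$ be the supremum inside the expectation in (3). Until $\theta\le1$ is chosen in Step 2, constants do not depend on it.

**Step 1.** We bound $G(K)$ for a set $K\subset\mathcal F$ on which $J_{\mathbf z}(f,g)\le\epsilon$, where $\epsilon>0$. For $f,g\in K$, apply Lemma 7 under the empirical distribution with
$$W=\xi(y),\qquad U=W-f(x),\qquad V=W-g(x).$$
Suppose a pair of examples has $U-U'=a>0$ and $V'-V=b>0$. With $t=\xi(y)-\xi(y')$, we then have $f(x)-f(x')=t-a$ and $g(x)-g(x')=t+b$. The contribution of this pair to $J_{\mathbf z}(f,g)$ is the left side of (2). All other pairs contribute nonnegative amounts, by convexity. Hence $\Lambda_q\le\epsilon/\kappa$. Also $\Lambda_2\le4\Lambda_1$, because $a+b\le4$.

Let $\Delta$ be the largest difference, over $T$, between the empirical and true probabilities of $\{|W|>T\}$. If $\epsilon\le1$, take $T=M\epsilon^{-1/(2p+1)}$ in (11). Then (12) holds with $u=C(\epsilon^{1/\beta}+\Delta)$. If $\epsilon>1$, the same is true trivially. By definition, $\phi_{\mathbf z}(2u)\le\Phi_{\mathbf z}+\theta(2u)^\beta$, so Lemma 8 gives
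$$G(K)\le CS/\sqrt n+\Phi_{\mathbf z}+C\theta(\epsilon+\Delta).\tag{15}$$

The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\Delta\le C/\sqrt n$. Jensen's inequality gives $\mathbb ES\le\sum_k\Pr(\xi(y)\in[k,k+1))^{1/2}$. This sum is bounded if $p=\infty$. For finite $p$, the Cauchy–Schwarz inequality bounds the terms with $2^j\le|k|<2^{j+1}$ by $C2^{j(1-p)/2}$ in total. Since $p>1$, we have $\mathbb ES\le C$ in either case.

**Step 2.** We pass to a nonrandom set $K\subset\mathcal F$ on which $J(f,g)\le\epsilon$. Let $Z(K)$ be the supremum of $|\mathcal E-\mathcal E_{\mathbf z}|$ over the convex hull of $K$, and let $m=\lfloor n/2\rfloor$.

A U-statistic is an average, over permutations, of means of $m$ independent terms [Clémençon *et al.*, 2008, Lemma A.1]. Jensen's inequality, symmetrization and contraction therefore bound the expected supremum of $\pm(\mathcal E-\mathcal E_{\mathbf z})$ by
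$$\frac2m\,\mathbb E\sup_{f\in K}\sum_{i\le m}\sigma_i\big(f(x_i)-f(x_{m+i})\big)\le C\,\mathbb E\,G(K),$$
where the $\sigma_i$ are independent random signs. For a fixed $f\in K$ we have $\mathbb E|\mathcal E(f)-\mathcal E_{\mathbf z}(f)|\le C/\sqrt n$, since $|\ell|\le2$. It follows that
$$\mathbb EZ(K)\le C\big(\mathbb E\,G(K)+n^{-1/2}\big).\tag{16}$$

For every sample, $J_{\mathbf z}\le\epsilon+4Z(K)$ on $K$. Use this value in (15) and substitute into (16). For some $C_1\ge1$ we obtain
$$\mathbb EZ(K)\le C_1(\Phi_n+n^{-1/2})+C_1\theta\big(\epsilon+4\mathbb EZ(K)\big).$$
Fix $\theta=1/(200C_1)$. Then $\mathbb EZ(K)\le\epsilon/100+2C_1(\Phi_n+n^{-1/2})$.

**Step 3.** We prove (a) by peeling. For $j\ge0$, let $K_j=\{f\in\mathcal F:\Gamma(f)\le2^j/\sqrt n\}$, so that $J\le2^{j+1}/\sqrt n$ on $K_j$. Changing one example changes $Z(K_j)$ by at most $8/n$. Apply McDiarmid's inequality to each nonempty $K_j$ at confidence level $2^{-j-1}\delta$. With probability at least $1-\delta$, for all $j$,
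$$Z(K_j)\le\frac{2^{j+1}}{100\sqrt n}+C\sqrt{\frac jn}+C\epsilon_n\le\frac{3\cdot2^j}{100\sqrt n}+C'\epsilon_n.$$
Given $f$ and $g$, take the least $j$ with $f,g\in K_j$. Then $2^j/\sqrt n\le2\max\{\Gamma(f),\Gamma(g)\}+n^{-1/2}$, and (5) follows.

**Step 4.** We prove (b). If $\mathcal F$ is convex, then $\Gamma=\mathcal E-\inf_{\mathcal F}\mathcal E$ satisfies the hypothesis of (a). For an empirical minimizer $\hat f$ and any $f\in\mathcal F$, (5) gives
$$\tfrac{15}{16}\Gamma(\hat f)\le\tfrac{17}{16}\Gamma(f)+2C\epsilon_n.$$
Letting $\Gamma(f)\to0$ proves (6).

For an arbitrary class, put $Q(f,g)=\frac14\mathcal E(f)+\frac14\mathcal E(g)+\frac12\mathcal E(\frac{f+g}2)$, and let $Q^*$ be its infimum over $\mathcal F\times\mathcal F$. Then $Q^*\le\inf_{\mathcal F}\mathcal E$. Since $J(f,g)=2\mathcal E(f)+2\mathcal E(g)-4Q(f,g)$, the function $\Gamma=2(\mathcal E-Q^*)$ satisfies the hypothesis of (a).

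Fix a pair with $Q\le Q^*+n^{-1/2}$. By McDiarmid's inequality, the empirical version of $Q$ at this pair is at most $Q^*+C\epsilon_n$ with probability at least $1-\delta/2$. The same bound then holds at the minimizer $(f_1,f_2)$ in (4). Apply (5), at confidence level $\delta/2$, to $f_1$, $f_2$ and their midpoint. This gives
$$\tfrac18\big(\Gamma(f_1)+\Gamma(f_2)\big)+\tfrac12\big(\mathcal E(\hat f)-Q^*\big)=Q(f_1,f_2)-Q^*\le\tfrac1{16}\max_i\Gamma(f_i)+C\epsilon_n.$$
Since $\Gamma\ge0$, we conclude that $\mathcal E(\hat f)\le Q^*+2C\epsilon_n$. □

### 5.2 Proof of Theorem 2

We put a small mass $\pi$ on the points $x_1,\dots,x_d$ of the cube. Their comparisons with $x_0$ create a hard linear problem of size proportional to $\pi$. Their comparisons with each other add a term proportional only to $\pi^2$.

**Step 1.** We define the distributions. Let
$$\pi=\frac\mu{1600},\qquad\eta=\frac1{16}\sqrt{\frac d{n\mu}},\qquad\epsilon=\pi\eta\gamma,$$
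and let $k$ be the least even integer with $k\ge100\pi/\eta$. Since $\mu\ge d/(4n)$, we have $\eta\le1/8$ and $\eta k\le2\eta+100\pi\le1/2$.

For $\sigma\in\{\pm1\}^d$, the distribution $\rho_\sigma$ returns $(x_0,0)$ with probability $1-\pi$. It returns $(x_j,w_j+e_j)$ with probability $\pi/d$ for each $j$. Here $e_j$ takes each value $v\in\{\pm\gamma,\pm3\gamma,\dots,\pm(k-1)\gamma\}$ with probability $(1+\eta\sigma_j\operatorname{sign}v)/k$.

We have $100\pi\gamma/\eta=\gamma\mu^{3/2}\sqrt{n/d}\le\mu^{-1/p}$. Thus $|y|\le5\mu^{-1/p}$, while $\Pr(y\ne0)\le\mu$. Assumption 2 therefore holds with $M=5$.

**Step 2.** We compute the risk. For any scoring function $f$, put $t_j=f(x_j)-f(x_0)-w_j$. With independent copies $e_j'$, its risk is
$$R_\sigma(t)=\frac{2\pi(1-\pi)}d\sum_j\mathbb E|e_j-t_j|+\frac{\pi^2}{d^2}\sum_{i,j}\mathbb E\big|e_i-e_j'-(t_i-t_j)\big|.\tag{17}$$

The function $\mathbb E|e_j-t_j|$ has slope $-\eta\sigma_j$ on $[-\gamma,\gamma]$. Outside this interval it grows with $|t_j|$ at rate at least $2(1-\eta)/k-\eta\ge\eta$.

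Each term of the second sum is convex in $t_i-t_j$, with subgradient $-\mathbb E\operatorname{sign}(e_i-e_j')$ at zero. This subgradient has absolute value at most $2\eta$, since the law of each $e_j$ is within $\ell_1$-distance $\eta$ of the uniform law.

Now clip each $t_j$ to $[-\gamma,\gamma]$, and let $\bar e=d^{-1}\sum_j(|t_j|-\gamma)_+$. Every difference $t_i-t_j$ moves toward zero. The first part of (17) falls by at least $2\pi(1-\pi)\eta\bar e$, and the second rises by at most $4\pi^2\eta\bar e$. So clipping does not increase the risk, and we may assume $t\in[-\gamma,\gamma]^d$.

On this cube, $|t_i-t_j|\le2\gamma$, while distinct values of the $e_j$ differ by at least $2\gamma$. Each term of the second sum therefore differs from its value at $t=0$ by at most $2\gamma(2\eta+\Pr(e_i=e_j'))\le\gamma(4\eta+3/k)$. Hence
$$\Big|R_\sigma(t)-R_\sigma(0)+\frac{2\pi(1-\pi)\eta}d\sum_j\sigma_jt_j\Big|\le\pi^2\gamma\Big(4\eta+\frac3k\Big)\le\frac\epsilon{20}.\tag{18}$$
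In particular, $R_\sigma$ attains its global minimum in the cube, and $R_\sigma(0)-\min R_\sigma\le3\epsilon$. These are the facts used in Corollary 5.

**Step 3.** We apply Assouad's method. Flipping $\sigma_j$ changes the law of the sample by a Kullback–Leibler divergence of $\frac{n\pi}d\eta\log\frac{1+\eta}{1-\eta}$, which is at most $3n\pi\eta^2/d$ for $\eta\le1/2$. For uniform $\sigma$, Pinsker's inequality shows that every estimator $\hat t_j\in[-\gamma,\gamma]$ satisfies
$$\mathbb E[\sigma_j\hat t_j]\le\gamma\sqrt{3n\pi\eta^2/(2d)}.\tag{19}$$
With our parameters this is at most $\gamma/8$. On the other hand, some member of $\mathcal F$ has $\gamma/4\le\sigma_jt_j\le\gamma$ for all $j$. By (18), the expected excess risk is at least $(1-\pi)\epsilon/4-\epsilon/10\ge\epsilon/8$. This gives the first term of (7).

For the second term, use only $x_0$ and $x_1$, with $k=2$, $\pi=1/2$ and $\eta=1/(8\sqrt n)$. The second sum in (17) is then constant, and clipping again does not increase the risk. By (19), the expected excess risk is at least $\eta\gamma/16$. □

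### 5.3 Proof of Theorem 3

For the upper bound we chain in the supremum norm inside an $L_1$-ball.

**Lemma 9.** *Let $q=1$. Suppose that on the sample, $\mathcal F$ has a $\gamma$-net in the supremum norm of size at most $e^{H(\gamma)}$ for each $\gamma\le1$. With $\gamma_k=2^{1-k}$, for every integer $k_0\ge0$,*
$$\phi_{\mathbf z}(u)\le\gamma_{k_0}+C\sum_{k=1}^{k_0}\sqrt{\min(\gamma_k^2,\gamma_ku)\,H(\gamma_k/2)/n}.$$

*Proof.* Fix a ball in (3) with center $f_0$. Let $N_0=\{f_0\}$, and let $N_k$ be a $\gamma_k$-net inside the ball of size at most $e^{H(\gamma_k/2)}$. Link each point of $N_k$ to a nearest point of $N_{k-1}$. A link has supremum norm at most $2\gamma_k$ and $\|\cdot\|_1$-norm at most $2u$. Its squared $\|\cdot\|_2$-norm is thus at most $4\min(\gamma_k^2,\gamma_ku)$. Sum the Gaussian maximal inequalities over the levels. The remainder contributes at most $\gamma_{k_0}$. □

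*Proof of Theorem 3.* The covering bound of Alon *et al.* [1997] allows us to take
$$H(\gamma)=C(1+d_{\gamma/4})\log^2(4n/\gamma).$$
Let $k_0$ be the last index with $\gamma_k>8\Psi_n$, or zero if there is none. Then $\gamma_{k_0}\le16\Psi_n$ and $k_0\le C\log n$. For $1\le k\le k_0$, the scale $\gamma=\gamma_k/8$ exceeds $\Psi_n$. By (8), either $\gamma^2d_\gamma/n\le\Psi_n^2$ or $\gamma d_\gamma/n\le\Psi_n^{3/2}$. Lemma 9 gives
$$\phi_{\mathbf z}(u)\le C\big(\Psi_n+\Psi_n^{3/4}\sqrt u\big)\log^2n.$$
Hence $\Phi_n\le C\Psi_n\log^3n$. Integrating (6) over $\delta$ proves the upper bound.

For the lower bound, note first that $\mathcal F$ has $(1,\gamma)$-cubes with $\gamma$ arbitrarily close to $\omega/2$. Theorem 2 gives $\mathcal R_n\ge c\,\omega/\sqrt n$. It remains to treat a scale $\gamma\in[n^{-1/2},1]$ with $d=\min(d_\gamma,n)\ge C\log^2n$, since the other scales contribute at most $C\log n/\sqrt n$ to (8). We extract a cube using the counting argument of Alon *et al.* [1997].

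Take $2^d$ functions that shatter $d$ points at scale $\gamma$, and round their values toward zero to multiples of $\gamma/8$. There are at most $N=17/\gamma$ grid values. Any two rounded vectors differ by at least $\gamma$ in some coordinate. Put $L=3dN^2$, so that $\log L\le C\log n$.

A *box* is a set $I$ of coordinates together with two grid values, at distance at least $\gamma$, for each $i\in I$. A family *realizes* the box if its restriction to $I$ contains all $2^{|I|}$ corners. We claim that every nonempty subfamily $F$ realizes at least $|F|^{1/\log_2L}$ boxes.

A singleton realizes the empty box. If $|F|\ge2$, split $F$ into $\lfloor|F|/2\rfloor$ disjoint pairs. By pigeonholing, there are a coordinate $i$ and two values at distance at least $\gamma$, each taken at $i$ by at least $|F|/L$ members. Neither of these two subfamilies realizes a box involving $i$. A box realized by both extends by $i$ to a further box realized by $F$. So the count for $F$ is at least the sum of the two counts. By induction it is at least $2(|F|/L)^{1/\log_2L}=|F|^{1/\log_2L}$, as claimed.

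At most $L^m$ boxes have $|I|\le m$. Some realized box therefore has $|I|\ge d/\log_2^2L\ge2$. Use one of its coordinates as $x_0$, fixed at one of its two values. Among the remaining coordinates, there are $d'\ge cd/\log^3n$ whose half side lengths lie in a common interval $[h,3h/2]$, with $h\in[\gamma/2,1]$.

For these coordinates, let $w_j$ be the midpoint of the side minus the value fixed at $x_0$. Rounding changes $f(x_j)-f(x_0)$ by at most $\gamma/4\le h/2$, so $\mathcal F$ has a $(d',2h)$-cube. Since $2h\ge\gamma$, Theorem 2 with $p=\infty$ gives
$$\mathcal R_n\ge c\min\Big\{\gamma\sqrt{\frac{d'}n},\Big(\frac{\gamma d'}n\Big)^{2/3}\Big\}\ge\frac{c'}{\log^2n}\min\Big\{\gamma,\ \gamma\sqrt{\frac{d_\gamma}n},\ \Big(\frac{\gamma d_\gamma}n\Big)^{2/3}\Big\}.$$
Taking the supremum over $\gamma$ and using $\omega\le4$ completes the proof. □

## 6 Conclusions

We showed that a ranking loss which bends at a difference of label values yields localization without a Bernstein condition. For rank regression this gives matching upper and lower bounds in finite dimensions and for Sobolev kernels, and determines the minimax risk of every bounded class up to logarithms.

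Our results concern score differences and tails with $p>1$. It remains open to remove the logarithms in Theorem 3, to treat heavier tails, and to find an analogue for vector-valued embeddings, where residuals have no natural order.
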